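\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{times,amsmath,amssymb}

\def\R{\mathbb{R}}
\def\E{\mathrm{e}}
\def\so{\mathfrak{so}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\title{\LARGE\bf Constructive barrier feedback for almost global tracking of rigidly moving formations with collision avoidance between all agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constructive barrier feedback keeps double integrators apart by damping their relative motion with the divergent flow. For a directed chain, Tang, Cunha, Hamel and Silvestre proved that consecutive agents never collide and that the formation approaches either its target or an unstable set point. This paper strengthens that result in two steps. First, we show that in their three-dimensional setting their controller converges exponentially to the target from every safe initial condition outside a closed set of codimension exactly two. Second, we obtain the same convergence, with bounded inputs and collision avoidance between \emph{all} pairs of agents, on any fixed connected undirected graph and for any safe formation in rigid motion, however tightly packed. The second design has no repulsive potential. It requires short-range sensing of nearby agents, one scalar scale variable per agent, two explicit gain inequalities, and barrier radii chosen outside a null set. A four-agent example shows that, without the scale variables, an open set of initial conditions can be trapped.
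\end{abstract}

\section{INTRODUCTION}
A team of robots that assembles into a formation has two obligations. No two of its members may come too close, and the mechanism that separates them must not keep them from their places. The second is usually harder to certify, because several robots can block one another at the same time.

Navigation functions meet both obligations through a repulsive potential whose undesired critical points are not local minima \cite{KR}. Repulsive potentials have also been developed for second-order dynamics \cite{VD}, and recently for formations with constraints on the edges of a changing graph \cite{SDD}. Control barrier functions instead enforce safety by online optimization \cite{WAE}, but can create stable undesired equilibria \cite{RAT}.

Tang, Cunha, Hamel and Silvestre \cite{TCHS} introduced a purely dissipative alternative, in which the \emph{divergent flow} $\dot d/d$ of a clearance $d$ is added to a nominal controller. Their Theorem 1 concerns a directed chain. It gives safety of consecutive agents, bounded inputs, and convergence to the target or to one of finitely many unstable set points. Other pairs of agents are not protected, the set attracted by the unstable points is not estimated, and more general graphs are left for future work.

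This feedback has since been applied to platoons \cite{CTJM} and to one robot among static obstacles \cite{STBH}, where the undesired limit points are shown to be unstable under a curvature condition. Almost global stability with singular damping is obtained in \cite{ST} for one robot, assuming a first-order planner that already solves the problem and points strictly away from the obstacles. In the singular Cucker--Smale model of \cite{CKPP}, all pairs of point agents are protected, but the pattern formation result assumes that no pair collides asymptotically.

This paper makes the following contributions in $\R^m$, $m\ge2$.
\begin{enumerate}
\item In the setting of \cite{TCHS}, with the controller unchanged, tracking is exponential outside a closed set of initial conditions of codimension exactly $m-1$ (Theorem \ref{thm:chain}).
\item For a fixed connected undirected graph and any safe formation in rigid motion, a new nominal controller combined with the divergent flow protects all pairs and has the same convergence property (Theorem \ref{thm:main}, the main result). The barrier radii must avoid a null set and the gains must satisfy \eqref{eq:gains}.
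\item Almost global convergence persists in both cases when nothing is relayed instantaneously through the network, provided that one more derivative of the desired angular velocity is bounded (Proposition \ref{prop:dist}).
\end{enumerate}
We know of no earlier almost global result for divergent flow feedback acting on all pairs of agents.

Two difficulties arise. The undesired limits lie on corners of the safe set, where the feedback is singular, so the stable manifold theorem does not apply. Moreover, protecting all pairs can create stable deadlocks. We overcome the first difficulty with a cone estimate in logarithmic variables, and the second by letting the formation inflate under small contact forces.

Several ingredients are borrowed. The force $\dot d/d$ is also the lubrication force of \cite{Maury}, and its integration into $\ln d$ is used there and in \cite{TCHS}. Our convergence proof adapts the {\L}ojasiewicz argument of \cite{HJ}, with the square-root substitution familiar from replicator dynamics \cite{Akin}. Invariant cones are classical, and the covering argument for non-isolated saddles follows \cite{PP}. Sard's theorem is used to exclude dependent contacts in \cite{CGT}. The scale variables are related to the use of particle radii as transient degrees of freedom in jammed packings \cite{Hagh}.

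Section II fixes the notation. Section III presents the controllers and their stability properties. Section IV works out the deadlock example, and Section V concludes. The proofs are given in the Appendix.

\section{Preliminaries on graphs and distance constraints}
Let $\|\cdot\|$ be the Euclidean norm and $\so(m)$ the set of skew-symmetric $m\times m$ matrices, $m\ge2$. Dimension and codimension of sets are meant in the Hausdorff sense. A set of positive codimension has Lebesgue measure zero.

The agents form the vertex set $\mathcal V=\{1,\dots,n\}$, $n\ge2$, of a fixed graph $\mathcal G=(\mathcal V,\mathcal E)$. Agent 1 is the leader, and $\mathcal N_i$ is the set of neighbors of agent $i$. For vectors $x_i$ attached to the vertices, we write $x_{ij}=x_i-x_j$. If $\mathcal G$ is undirected and connected, the Cauchy--Schwarz inequality along a path gives
\begin{equation}\label{eq:path}
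\max_{k,l\in\mathcal V}\|x_{kl}\|^2\le n\sum_{\{i,j\}\in\mathcal E}\|x_{ij}\|^2 .
\end{equation}
In particular, the Laplacian with the leader's row and column deleted is positive definite. We denote by $L$ its Kronecker product with $I_m$.

A family of radii $r_{ij}=r_{ji}>0$, one for each pair of agents, is called \emph{regular} if, for every nonempty set $\mathcal A$ of pairs, $(r_{ij}^2)_{\mathcal A}$ is a regular value of the map
\[
(x_2,\dots,x_n)\mapsto(\|x_{ij}\|^2)_{\{i,j\}\in\mathcal A},\qquad x_1=0 .
\]
By Sard's theorem, almost every family is regular. Radii drawn independently and uniformly from an arbitrarily short interval are therefore regular with probability one. Regularity does not depend on the graph or on the desired formation.

\section{Reactive collision avoidance with almost global formation tracking}
Each agent obeys
\begin{equation}\label{eq:di}
\dot p_i=v_i,\qquad \dot v_i=u_i,\qquad p_i,v_i,u_i\in\R^m,
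\end{equation}
and has a smooth desired trajectory $p_i^*$, with $u_i^*=\ddot p_i^*$. Let $r>0$ be the safety distance and let $r_{ij}\ge r$ be the barrier radii used by the controller. Define
\begin{gather*}
e_{ij}=p_i-p_j,\quad e_{ij}^*=p_i^*-p_j^*,\quad \nu_{ij}=v_i-v_j,\\
g_{ij}=e_{ij}/\|e_{ij}\|,\qquad d_{ij}=\|e_{ij}\|-r_{ij}.
\end{gather*}
The divergent flow of a pair is
\begin{equation}\label{eq:phi}
\phi_{ij}=\gamma(d_{ij})\,\dot d_{ij}=\gamma(d_{ij})\,g_{ij}^\top\nu_{ij},
\end{equation}
where $\gamma:(0,\infty)\to[0,\infty)$ is smooth and $\gamma(d)=1/d$ for all small $d$. One may take $\gamma(d)=1/d$ everywhere, as in \cite{TCHS}, or let $\gamma$ vanish beyond a short range, as in \cite{STBH}. A state is \emph{safe} if $d_{ij}>0$ for all the pairs to be protected.

\begin{assumption}\label{as:leader}
The leader follows its reference, $p_1\equiv p_1^*$, and $u_1^*$ is bounded.
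\end{assumption}

\begin{problem}
Design feedback laws from relative measurements that keep every safe initial state safe, have bounded inputs along every solution, and achieve $p_i-p_i^*\to0$ from almost every safe initial state.
\end{problem}

In suitable moving frames, all the closed loops below take the form
\begin{equation}\label{eq:sys}
\begin{split}
\ddot z={}&-\nabla U(z)-f(\dot z)-J(t)\dot z+w(t)\\
&-k_o\sum_a\phi_a\nabla d_a(z),\qquad \phi_a=\gamma(d_a)\dot d_a,
\end{split}
\end{equation}
with $z\in\R^N$, $k_o>0$, and finitely many clearances $d_a$. Put
\[
\mathcal K=\{z:d_a(z)\ge0\ \forall a\},\quad \mathcal K_+=\{z:d_a(z)>0\ \forall a\}.
\]
Call $a$ \emph{active} at $z$ if $d_a(z)=0$. We impose three conditions.
\begin{itemize}
\item[C1)] The $d_a$ are continuous on $\R^N$ and real analytic near $\mathcal K$. At each point of $\mathcal K$, the gradients of the active clearances are linearly independent.
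\item[C2)] $U=\Psi\circ U_0$ is radially unbounded, where $U_0\ge0$ is real analytic and $\Psi$ is smooth on $[0,\infty)$ with $\Psi'>0$.
\item[C3)] $f,J,w$ are $C^1$. One has $f(0)=0$, $v^\top f(v)>0$ for $v\ne0$, and $f'(0)$ symmetric positive definite. The matrix $J$ is skew-symmetric, $J,\dot J,\dot w$ are bounded, and $\|w(t)\|\le C\E^{-\sigma t}$ for some $C,\sigma>0$.
\end{itemize}
A point $\bar z\in\mathcal K$ is \emph{stationary} if
\begin{equation}\label{eq:kkt}
\nabla U(\bar z)=\sum_{a\text{ active}}\lambda_a\nabla d_a(\bar z),\qquad\lambda_a\ge0 .
\end{equation}
Its \emph{index} is the number of negative eigenvalues of the quadratic form
\begin{equation}\label{eq:hess}
\xi^\top\Big(\nabla^2U(\bar z)-\sum_{a\text{ active}}\lambda_a\nabla^2d_a(\bar z)\Big)\xi
\end{equation}
on the subspace orthogonal to all the active gradients.

The next two technical lemmas describe the effect of the barrier feedback when any number of clearances vanish together. Stationary points may be non-isolated, and some $\lambda_a$ may be zero.

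\begin{lem}\label{lem:conv}
Consider \eqref{eq:sys} under C1)--C3), with initial conditions in $\mathcal K_+\times\R^N$.
\begin{enumerate}
\item Every solution exists, is bounded, and has $z(t)\in\mathcal K_+$ for all $t\ge0$.
\item Every solution converges to some $(\bar z,0)$ with $\bar z$ stationary, and all the $\phi_a$ are bounded along it.
\item If $z^*\in\mathcal K_+$ is stationary and $\nabla^2U(z^*)>0$, then every solution converging to $(z^*,0)$ does so exponentially. For $w\equiv0$, this equilibrium is uniformly locally exponentially stable.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:dim}
In the setting of Lemma \ref{lem:conv}, the following hold.
\begin{enumerate}
\item For $q\ge1$, the initial conditions whose limit has index at least $q$ form a set of dimension at most $2N-q$.
\item Let $w\equiv0$ and let $z^*$ be as in Lemma \ref{lem:conv}-3). Write $z=(z^1,z^2)$ with $z^1\in\R^m$. Suppose that $z^1\ne0$ on $\mathcal K$ and that $\mathcal K_+$ contains a sphere $\{\|z^1\|=c\}\times\{z^2\}$. Then the initial conditions not converging to $(z^*,0)$ form a relatively closed set of dimension at least $2N-m+1$.
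\end{enumerate}
\end{lem}
These lemmas are proved in Appendices \ref{app:conv} and \ref{app:dim}.

\subsection{Formation tracking along a chain: stability analysis}
We first take the setting of \cite{TCHS}, in which only consecutive agents are protected. In this subsection, a single index $i$ on $e,e^*,\nu,g,d,\phi$ stands for the pair $(i,i-1)$.

\begin{assumption}\label{as:chain}
For $i\ge2$, one has $\mathcal N_i=\{i-1\}$, $r_{i,i-1}=r$, and $\dot e_i^*=\Omega_i^*e_i^*$, where $\Omega_i^*(t)\in\so(m)$ is smooth and $\Omega_i^*,\dot\Omega_i^*$ are bounded. The constant $c_i=\|e_i^*\|$ exceeds $r$.
\end{assumption}

Put $\tilde e_i=e_i-e_i^*$, $\tilde\nu_i=\nu_i-\Omega_i^*e_i$ and $\Gamma_i^*=\dot\Omega_i^*+(\Omega_i^*)^2$. The controller of \cite{TCHS}, with the arguments of $h_p,h_v$ suggested there, is
\begin{equation}\label{eq:chain}
\begin{split}
u_i={}&u_{i-1}+\Gamma_i^*e_i-k_ph_p(\|\tilde e_i\|^2)\tilde e_i\\
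&-k_vh_v(\|\tilde\nu_i\|)\tilde\nu_i-k_og_i\phi_i .
\end{split}
\end{equation}
The gains are positive. We only require that $h_p,h_v$ be smooth and positive on $[0,\infty)$, with $\int_0^\infty h_p=\infty$.

\begin{thm}\label{thm:chain}
Consider \eqref{eq:di} and \eqref{eq:chain} under Assumptions \ref{as:leader} and \ref{as:chain}. From every safe initial state, the $d_i$ stay positive and the inputs are bounded. All the errors $(\tilde e_i,\tilde\nu_i)$ converge exponentially to zero, except from a relatively closed set of safe initial states whose codimension is exactly $m-1$.
\end{thm}
For $m=3$, the first assertion is due to \cite{TCHS}. The second is new. See Appendix \ref{app:chain} for the proof.

\subsection{Formation tracking with all pairs protected: control design and stability analysis}
Assumption \ref{as:chain} asks the desired motion to preserve the distances of the protected pairs. When every pair is protected, the corresponding requirement is rigid motion.

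\begin{assumption}\label{as:all}
The graph $\mathcal G$ is undirected and connected. For all $i\ne j$, one has $\dot e_{ij}^*=\Omega^*e_{ij}^*$, where $\Omega^*(t)\in\so(m)$ is smooth and $\Omega^*,\dot\Omega^*$ are bounded. The barrier radii are regular, with $r\le r_{ij}\le2r$ and $r_{ij}<\|e_{ij}^*\|$.
\end{assumption}
Such radii exist, as close to $r$ as desired, whenever all the desired distances exceed $r$.

Each agent, including the leader, maintains a scalar $s_i$ and sends it to its neighbors. It represents the logarithm of the scale at which that agent currently tries to realize the formation. Put $\Gamma^*=\dot\Omega^*+(\Omega^*)^2$ and, for $\{i,j\}\in\mathcal E$,
\begin{gather*}
\mu_{ij}=\E^{-(s_i+s_j)/2},\qquad \tilde e_{ij}=\mu_{ij}e_{ij}-e_{ij}^*,\\
\tilde\nu_{ij}=\nu_{ij}-\Omega^*e_{ij}.
\end{gather*}
The input of follower $i$ is a nominal term plus the barrier feedback:
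\begin{equation}\label{eq:u}
\begin{split}
u_i={}&u_1^*+\Gamma^*e_{i1}-\sum_{j\in\mathcal N_i}\big(k_p\mu_{ij}\tilde e_{ij}+k_v\tilde\nu_{ij}\big)\\
&-k_o\sum_{j\ne i}g_{ij}\phi_{ij}.
\end{split}
\end{equation}
With $\delta_{i1}$ the Kronecker symbol, the scale variables obey
\begin{equation}\label{eq:s}
\begin{split}
\ddot s_i={}&\sum_{j\in\mathcal N_i}\Big(\frac{k_p}{2}\mu_{ij}e_{ij}^\top\tilde e_{ij}-k_s(s_i-s_j)\Big)\\
&-k_v\dot s_i-\delta_{i1}k_r(1-\E^{-s_1}),\qquad i\in\mathcal V .
\end{split}
\end{equation}
The last sum in \eqref{eq:u} involves only the agents within the range of $\gamma$. The feedforward $\Gamma^*e_{i1}$ vanishes for translating formations. Otherwise it can be accumulated along a spanning tree, as $u_{i-1}$ is in \eqref{eq:chain}, or estimated as in Section \ref{sec:dist}.

The gains $k_p,k_v,k_o>0$ are arbitrary. With $S^2=\sum_{\mathcal E}\|e_{ij}^*\|^2$, the other two are chosen so that
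\begin{equation}\label{eq:gains}
k_s\ge8nS^2k_p,\qquad 0<k_r\le\frac{k_pr^2}{50\,m\,n^4|\mathcal E|}.
\end{equation}
These bounds involve neither the initial state nor the desired clearances $\|e_{ij}^*\|-r_{ij}$, which may be arbitrarily small.

Let $\dot R=\Omega^*R$ with $R(0)=I$, and define $x_i=R^\top e_{i1}$ and $x_i^*=R^\top e_{i1}^*$. Then $x_1=x_1^*=0$ and each $x_i^*$ is constant. In the variable $z=(x,s)$, where $x=(x_2,\dots,x_n)$, the clearances are $d_{ij}=\|x_{ij}\|-r_{ij}$ and the position feedback derives from
\begin{equation}\label{eq:U}
\begin{split}
U={}&\frac12\sum_{\mathcal E}\Big(k_p\|\mu_{ij}x_{ij}-x_{ij}^*\|^2+k_s(s_i-s_j)^2\Big)\\
&+k_r(s_1+\E^{-s_1}-1).
\end{split}
\end{equation}
The gains \eqref{eq:gains} make the common scale much softer than the shape. Agents can then remain pressed together only when the commanded scale is very large. At that scale, the nominal forces hardly vary as a cluster of touching agents turns, and a cluster compressed by nearly constant forces is unstable to rotation. The next lemma makes this precise.

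\begin{lem}\label{lem:land}
Under Assumption \ref{as:all} and \eqref{eq:gains}, every stationary point of \eqref{eq:U} other than $(x^*,0)$ has index at least $m-1$.
\end{lem}
The proof is in Appendix \ref{app:land}. We can now state the main result.

\begin{thm}\label{thm:main}
Consider $n\ge2$ agents \eqref{eq:di} with the controller \eqref{eq:u}--\eqref{eq:s}, under Assumptions \ref{as:leader} and \ref{as:all} and the gain conditions \eqref{eq:gains}. The state consists of the followers' $(p_i,v_i)$ and of $(s,\dot s)$. For initial states with $d_{ij}(0)>0$ for all $i\ne j$, the following hold.
\begin{enumerate}
\item For every $t\ge0$ and every pair $i\ne j$, adjacent in $\mathcal G$ or not, $\|p_i(t)-p_j(t)\|>r_{ij}\ge r$. All the $\phi_{ij}$ and $u_i$ are bounded along each solution.
\item Along each solution, $(x,s)$ converges to a single stationary point of \eqref{eq:U}, and $(\dot x,\dot s)\to0$.
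\item The desired motion with $s\equiv0$ is locally exponentially stable. The quantities $p_i-p_i^*$, $v_i-\dot p_i^*$, $s_i$ and $\dot s_i$ all converge exponentially to zero, except from a relatively closed set of initial states whose codimension is exactly $m-1$. In particular, this set is nowhere dense and has measure zero.
\end{enumerate}
\end{thm}
The proof is in Appendix \ref{app:main}.

\subsection{Fully distributed implementations and stability analysis}\label{sec:dist}
The terms $u_{i-1}$ in \eqref{eq:chain} and $e_{i1}$ in \eqref{eq:u} must be relayed instantaneously from the leader. For the chain, Proposition 1 of \cite{TCHS} replaces $u_{i-1}$ by $u_{i-1}^*$ and establishes asymptotic stability of the target. For \eqref{eq:u}, we replace $e_{i1}$ by the output of a standard consensus observer, with $\hat q_1\equiv0$ and, for $i\ge2$,
\begin{equation}\label{eq:obs}
\ddot{\hat q}_i=u_i-u_1^*-\sum_{j\in\mathcal N_i}\big(\hat q_{ij}-e_{ij}+\dot{\hat q}_{ij}-\nu_{ij}\big).
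\end{equation}
An agent then needs only the reference motion, its own relative measurements, and the controller states of its neighbors.

\begin{prop}\label{prop:dist}
Suppose in addition that $\ddot\Omega_i^*$, respectively $\ddot\Omega^*$, is bounded.
\begin{enumerate}
\item In Theorem \ref{thm:chain}, replace $u_{i-1}$ by $u_{i-1}^*$. From almost every safe initial state, the solution stays safe, the inputs are bounded, and the errors converge exponentially to zero.
\item In Theorem \ref{thm:main}, replace $\Gamma^*e_{i1}$ by $\Gamma^*\hat q_i$. Items 1) and 2) remain true. For each initial observer error, the exponential convergence in item 3) holds from almost every safe initial state.
\end{enumerate}
\end{prop}
The proof is in Appendix \ref{app:dist}.

\section{A four-agent example}
A simpler design would add the divergent flows of all pairs to a linear PD controller. This is \eqref{eq:u} with every $s_i$ frozen at zero. The following exact example shows that this design can fail.

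\begin{prop}\label{prop:ex}
Let $m=3$, let $\mathcal G$ be the path $1$--$2$--$3$--$4$, and use \eqref{eq:u} with $s\equiv0$ and any positive gains. If all the $r_{ij}$ are close enough to $r$, then there is a static desired formation, with $\|e_{ij}^*\|>r_{ij}$ for all $i\ne j$, to which a nonempty open set of safe initial states does not converge.
\end{prop}

To construct it, normalize $r=k_p=1$ and first take $r_{ij}=1$. Place the agents at the vertices $\bar x_i$ of the regular tetrahedron whose consecutive edges $a_i=\bar x_{i+1}-\bar x_i$ are
\[
a_1=(\tfrac12,-\tfrac12,\tfrac1{\sqrt2}),\ \ a_2=(0,1,0),\ \ a_3=(\tfrac12,-\tfrac12,-\tfrac1{\sqrt2}).
\]
Then $\bar x_{41}=(1,0,0)$. Choose the desired edges $a_i^*=a_i-\frac54\bar x_{41}$. The six squared desired distances are
\[
\tfrac{21}{16},\quad\tfrac{41}{16},\quad\tfrac{21}{16},\quad\tfrac{19}{4},\quad\tfrac{19}{4},\quad\tfrac{121}{16},
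\]
so the target is safe. For $U=\frac12\sum_{\mathcal E}\|x_{ij}-x_{ij}^*\|^2$, the tetrahedron satisfies \eqref{eq:kkt} with $\lambda_{14}=\frac54$ and the other multipliers zero. The only infinitesimal motions preserving all six distances are the rotations $\xi_i=b\times\bar x_i$, $b\in\R^3$. On these, \eqref{eq:hess} equals
\begin{equation}\label{eq:exform}
\begin{split}
&\sum_{i=1}^3\|b\times a_i\|^2-\tfrac54\|b\times\bar x_{41}\|^2\\
&\qquad=\tfrac52b_1^2+b_1b_2+\tfrac14b_2^2+\tfrac34b_3^2,
\end{split}
\end{equation}
which is positive definite. Appendix \ref{app:ex} turns this configuration into a trap.

\section{Conclusion}
Divergent flow feedback on all pairs, combined with a nominal controller whose scale is soft, yields safe and almost global tracking of any safe formation in rigid motion on a fixed connected undirected graph. This holds for regular barrier radii and the gains \eqref{eq:gains}. The chain controller of \cite{TCHS} is almost globally convergent as it stands.

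Several limitations remain. The input bounds depend on the initial state. The bound on $k_r$ has not been optimized, and a small $k_r$ slows the final return to unit scale. Convergence is not proved for non-regular radii, which may include exactly equal ones. Switching formation graphs, and non-rigid desired motions with all pairs protected, are also left open.

\appendix
Throughout, $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Proof of Lemma \ref{lem:conv}}\label{app:conv}
\begin{proof}
We first introduce coordinates near an arbitrary $\bar z\in\mathcal K$. Let $d$ and $\phi$ be the vectors of the clearances active at $\bar z$ and of their flows. Put $A=\partial d/\partial z$ and $M=AA^\top$, which is positive definite near $\bar z$ by C1). Let the columns of $T$ be an orthonormal basis of $\ker A(\bar z)$, and put $y=T^\top(z-\bar z)$. Then $(d,y)$ is an analytic chart. Its inverse $z=Z(d,y)$ has partial Jacobians satisfying
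\[
AZ_d=I,\qquad AZ_y=0,\qquad Z_y(0,0)=T .
\]
Near $\bar z$, equation \eqref{eq:sys} reads
\begin{equation}\label{eq:loc}
\ddot z=F(t,z,\dot z)-k_oA^\top\phi,\qquad\phi_a=\dot d_a/d_a .
\end{equation}
Here $F$ includes the inactive barrier terms. It is $C^1$ across the boundary, and it is bounded together with its first derivatives when $\dot z$ is bounded. Define
\[
\eta=Z_y^\top\dot z,\qquad\nu=\dot d,\qquad\omega=Z_d^\top\dot z+k_o\ln d,
\]
with the logarithm taken componentwise. Then
\begin{align}
\dot\eta&=Z_y^\top F+\dot Z_y^\top\dot z,\label{eq:eta}\\
\dot\omega&=Z_d^\top F+\dot Z_d^\top\dot z,\label{eq:omega}\\
\dot\nu&=AF+\dot A\dot z-k_oM\phi.\label{eq:nu}
\end{align}
Only the last equation is singular. If no clearance is active, $d,\nu,\omega$ are absent.

\textit{Proof of item 1):} The energy $E=U+\frac12\|\dot z\|^2$ satisfies
\begin{equation}\label{eq:E}
\dot E=-\dot z^\top f(\dot z)-k_o\sum_a\gamma(d_a)\dot d_a^2+w^\top\dot z .
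\end{equation}
Hence $\frac{d}{dt}\sqrt{1+E-\min U}\le\|w\|$, and $(z,\dot z)$ is bounded. If the maximal existence time were finite, $z$ would have a limit $\bar z\in\mathcal K\setminus\mathcal K_+$ at that time. By \eqref{eq:omega}, $\omega$ and thus $\ln d$ would stay bounded, contradicting $d\to0$.

\textit{Proof of item 2):} On $\mathcal K_+$, define
\[
G=I+k_o\sum_a\gamma(d_a)\nabla d_a\nabla d_a^\top,\qquad X=G^{-1}\nabla U .
\]
Near any point of $\mathcal K$, one has $G=G_0+A^\top D_0^{-1}A$, where $G_0\ge I$ is smooth and $D_0=\operatorname{diag}(d)/k_o$. The identity
\[
G^{-1}=G_0^{-1}-G_0^{-1}A^\top(D_0+AG_0^{-1}A^\top)^{-1}AG_0^{-1}
\]
shows that $X$ extends smoothly across the boundary. So $X$ and its Jacobian are bounded along the solution. Put
\[
\alpha=(\dot z^\top G\dot z)^{1/2}\ge\|\dot z\|,\quad\beta=(X^\top GX)^{1/2}\ge\|X\| .
\]
By C3), $v^\top f(v)\ge c\|v\|^2$ on bounded sets, and \eqref{eq:sys} has the form $\ddot z=-GX-G\dot z+O(\|\dot z\|)+w$. Therefore
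\begin{align*}
\dot E&\le-c\alpha^2+\|w\|\alpha,\\
\tfrac{d}{dt}(X^\top\dot z)&\le-\beta^2+C\alpha\beta+C\alpha^2+\|w\|\beta .
\end{align*}
For $\epsilon>0$ small and then $C_0$ large, the function $\mathcal L=E+\epsilon X^\top\dot z+C_0\E^{-2\sigma t}$ satisfies
\begin{equation}\label{eq:Ldot}
\dot{\mathcal L}\le-c\,\ell^2,\qquad\ell:=\alpha+\beta+\E^{-\sigma t}.
\end{equation}
Since $\mathcal L$ is bounded, $\ell^2$ is integrable. Choose $t_k\to\infty$ such that $\ell(t_k)\to0$ and $z(t_k)$ converges to some $\bar z\in\mathcal K$. Then $\mathcal L$ decreases strictly to $U(\bar z)$.

{\L}ojasiewicz's inequality \cite{Loj} states that a function $h$ which is real analytic near $0$ satisfies $|h-h(0)|^\theta\le C\|\nabla h\|$ near $0$, for some $\theta\in[\frac12,1)$. This property is preserved by composition with $\Psi$. It therefore holds for
\[
h(\varrho,y)=U\big(Z((\varrho_a^2)_a,y)\big).
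\]
At $\varrho_a=\sqrt{d_a}$, each partial derivative of $h$ equals $X^\top G\xi$, where $\xi$ is either a column of $Z_y$ or $2\sqrt{d_a}$ times the $a$-th column of $Z_d$. In both cases $\xi^\top G\xi\le C$, because $AZ_y=0$ and $AZ_d=I$. Hence $|U-U(\bar z)|^\theta\le C\beta$ at the points of $\mathcal K_+$ in some ball around $\bar z$.

The other terms of $\mathcal L$ are at most a constant times the square of the bounded quantity $\|\dot z\|+\|X\|+\E^{-\sigma t}\le\ell$. Since $2\theta\ge1$, we get $(\mathcal L-U(\bar z))^\theta\le C\ell$ in the ball. There, \eqref{eq:Ldot} gives
\[
-\tfrac{d}{dt}\big(\mathcal L-U(\bar z)\big)^{1-\theta}\ge c\,\ell\ge c\|\dot z\| .
\]
The length travelled from time $t_k$ until the first exit from the ball thus tends to zero as $k\to\infty$. For large $k$ there is no exit, and $z\to\bar z$. By \eqref{eq:E}, $E+C\int_t^\infty\|w\|$ is nonincreasing, so $E$ converges. Its limit along $t_k$ is $U(\bar z)$, whence $\dot z\to0$.

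It remains to treat the flows that are active at $\bar z$. For large $t$, \eqref{eq:loc} and \eqref{eq:nu} give
\[
\|\phi\|+\|\ddot z\|\le C(1+\|\dot\nu\|).
\]
Differentiating \eqref{eq:nu} then yields
\[
\ddot\nu=-k_oM\dot\phi+O(1+\|\dot\nu\|),\qquad\dot\phi_a=\frac{\dot\nu_a}{d_a}-\phi_a^2 .
\]
Thus $W=\frac12\dot\nu^\top M^{-1}\dot\nu$ satisfies
\[
\dot W\le-k_o\sum_a\Big(\frac{\dot\nu_a^2}{d_a}-\dot\nu_a\phi_a^2\Big)+C(1+W).
\]
Now $2\dot\nu_a\phi_a^2\le\dot\nu_a^2/d_a+d_a\phi_a^4$, and
\[
d_a\phi_a^4=(\dot d_a^2/d_a)\,\phi_a^2\le C\alpha^2(1+W).
\]
Consequently,
\[
\dot W\le-\frac{c}{\|d\|}W+C(1+\alpha^2)(1+W).
\]
Since $d\to0$, for every $K>0$ one eventually has $\dot W\le(-K+C\alpha^2)W+C+C\alpha^2$. As $\alpha^2$ is integrable, Gronwall's inequality gives $\limsup W\le C/K$, with $C$ independent of $K$. Hence $\dot\nu\to0$.

Because $F\to-\nabla U(\bar z)$, equation \eqref{eq:nu} shows that $\phi$ has a finite limit, which we write as $-\lambda/k_o$. The inactive flows tend to zero, so all flows are bounded. By \eqref{eq:loc}, $\ddot z$ converges, and its limit must be zero. Thus $\nabla U(\bar z)=A(\bar z)^\top\lambda$. Finally, $\phi_a=\frac{d}{dt}\ln d_a$ and $d_a\to0$ force $\lambda_a\ge0$.

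\textit{Proof of item 3):} Near $(z^*,0)$, and for $\epsilon$ small, both $\mathcal L-U(z^*)$ and $\ell^2$ are bounded above and below by positive multiples of $\|z-z^*\|^2+\|\dot z\|^2+\E^{-2\sigma t}$. Exponential convergence follows from \eqref{eq:Ldot}. For $w\equiv0$, the exponential terms can be omitted, and $\mathcal L$ is a time-independent strict Lyapunov function with quadratic bounds.
\end{proof}

\subsection{Proof of Lemma \ref{lem:dim}}\label{app:dim}
\begin{proof}
\textit{Proof of item 1):} Fix a stationary point $\bar z$ of index at least $q$, and a number $B>0$. In the notation of Appendix \ref{app:conv}, $\chi=(y,\eta,d,\nu)$ is a smooth chart centered at $(\bar z,0)$. For small $\rho>0$ and $t_0\ge1/\rho$, let $\mathcal S$ be the set of states at time $t_0$ whose solutions satisfy
\begin{equation}\label{eq:stay}
\|\chi(t)\|<\rho,\qquad\|\phi(t)\|\le B,\qquad\forall t\ge t_0 .
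\end{equation}
We first show that $\dim\mathcal S\le2N-q$ if $\rho$ is small.

Take two such solutions, mark the second with a prime, and let $\Delta$ denote their difference. Constants below may depend on $\bar z$ and $B$, but not on $\rho$, $t_0$ or the solutions. The symbol $o(1)$ denotes a quantity that tends to zero uniformly as $\rho\to0$. Put
\[
\Pi=\|(\Delta y,\Delta\eta)\|,\qquad\Sigma=\Pi+\|\Delta\omega\|+\|\Delta\nu\| .
\]

\textit{Step 1: normal variables.} The mean value theorem gives
\begin{equation}\label{eq:log}
|\Delta d_a|\le\max(d_a,d_a')\,|\Delta\ln d_a| .
\end{equation}
By the definition of $\omega$,
\[
k_o\|\Delta\ln d\|\le\|\Delta\omega\|+C\|\Delta\chi\|\le C\Sigma+C\rho\|\Delta\ln d\| .
\]
So $\|\Delta\ln d\|\le C\Sigma$ and $\|\Delta d\|\le C\rho\Sigma$ for small $\rho$. From \eqref{eq:omega},
\begin{equation}\label{eq:dom}
\|\Delta\dot\omega\|\le C(\Pi+\|\Delta\nu\|)+o(1)\Sigma .
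\end{equation}
If $d_a\ge d_a'$, the identity $\Delta\phi_a=(\Delta\nu_a-\phi_a'\Delta d_a)/d_a$ and \eqref{eq:log} imply
\[
\Delta\nu_a\,\Delta\phi_a\ge\frac{(\Delta\nu_a)^2}{\rho}-B|\Delta\nu_a|\,|\Delta\ln d_a| .
\]
This inequality is symmetric in the two solutions, so it also holds if $d_a<d_a'$. By \eqref{eq:nu} and $\|\phi'\|\le B$, we have $\Delta\dot\nu=-k_oM\Delta\phi+O(\Sigma)$, where $M$ is evaluated along the first solution. Hence $V=\frac12\Delta\nu^\top M^{-1}\Delta\nu$ satisfies
\begin{equation}\label{eq:V}
\dot V\le-\frac{k_o}{\rho}\|\Delta\nu\|^2+C\|\Delta\nu\|\Sigma .
\end{equation}

\textit{Step 2: tangential variables.} Let $H$ be the Hessian of $y\mapsto U(Z(0,y))$ at $0$. Differentiating $d_a(Z(0,y))=0$ twice and using \eqref{eq:kkt} shows that $H$ is the matrix of \eqref{eq:hess} in the basis $T$.

The right-hand sides of $\dot y=T^\top\dot z$ and \eqref{eq:eta} are $C^1$ in $\chi$ on the whole ball $\|\chi\|<\rho$. Their Jacobians are continuous at $\chi=0$ uniformly in $t$, and $\|w(t)\|=o(1)$ for $t\ge t_0$. The mean value theorem and $\|\Delta d\|\le C\rho\Sigma$ give
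\begin{equation}\label{eq:tan}
\begin{aligned}
\Delta\dot y&=\Delta\eta+o(1)\Sigma,\\
\Delta\dot\eta&=-H\Delta y-D(t)\Delta\eta+O(\|\Delta\nu\|)+o(1)\Sigma .
\end{aligned}
\end{equation}
Here $D(t)=T^\top(f'(0)+G_0(\bar z)-I+J(t))T$ is bounded, and its symmetric part is constant and positive definite.

Consider the linear system $\dot y=\eta$, $\dot\eta=-Hy-D\eta$, and the form
\[
Q_0=-\tfrac12\|\eta\|^2-\tfrac12y^\top Hy-\epsilon\,\eta^\top Hy .
\]
For small $\epsilon>0$,
\begin{align*}
\dot Q_0&=\eta^\top D\eta+\epsilon\big(\|Hy\|^2+(D\eta)^\top Hy-\eta^\top H\eta\big)\\
&\ge c(\|\eta\|^2+\|Hy\|^2).
\end{align*}
Since $H$ is symmetric, $|Q_0|\le C(\|\eta\|^2+\|Hy\|^2)$ even if $H$ is singular. So $\dot Q_0-\tau Q_0\ge c\|\eta\|^2$ for some $\tau>0$.

Put $Q=Q_0-\kappa_1\|y\|^2$. The new term contributes $\kappa_1(\tau\|y\|^2-2y^\top\eta)$ to $\dot Q-\tau Q$. Fix $\kappa_1>0$ so small that
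\[
\dot Q-\tau Q\ge c(\|y\|^2+\|\eta\|^2)
\]
along the linear system, and that $Q(y,0)$ is positive definite on the negative spectral subspace of $H$.

\textit{Step 3: an expanding cone.} Define
\[
\mathcal Q=Q(\Delta y,\Delta\eta)-\kappa_2\|\Delta\omega\|^2-V,\qquad 0<\kappa_2\le1 .
\]
By \eqref{eq:dom}, \eqref{eq:V} and \eqref{eq:tan},
\begin{align*}
\dot{\mathcal Q}-\tau\mathcal Q\ge{}&c\Pi^2-C\kappa_2\Pi\|\Delta\omega\|+\tau\kappa_2\|\Delta\omega\|^2\\
&+\frac{k_o}{\rho}\|\Delta\nu\|^2-C\|\Delta\nu\|\Sigma-o(1)\Sigma^2 .
\end{align*}
Fix $\kappa_2$ so that the first line on the right is positive definite in $(\Pi,\|\Delta\omega\|)$. Since
\[
C\|\Delta\nu\|\Sigma\le\frac{k_o}{2\rho}\|\Delta\nu\|^2+o(1)\Sigma^2,
\]
we obtain $\dot{\mathcal Q}\ge\tau\mathcal Q$ for small $\rho$. On the other hand, $\mathcal Q\le Q(\Delta y,\Delta\eta)$ is bounded above by \eqref{eq:stay}. It follows that $\mathcal Q(t_0)\le0$.

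\textit{Step 4: dimension of $\mathcal S$.} Write $\chi=(y_-,\chi_+)$, where $y_-$ is the component of $y$ in the negative spectral subspace of $H$. Let $\mathcal S_k$ be the part of $\mathcal S$ where all $d_a\ge1/k$. The quantity $Z_d^\top\dot z$ is linear in $(\eta,\nu)$ with coefficients smooth in $(d,y)$, so its derivative in $y$ is $O(\rho)$. For two points of $\mathcal S_k$, this gives
\[
\|\Delta\omega\|\le C\rho\|\Delta y_-\|+C_k\|\Delta\chi_+\| .
\]
Therefore
\[
0\ge\mathcal Q(t_0)\ge(c-C\rho^2)\|\Delta y_-\|^2-C_k\|\Delta\chi_+\|^2,
\]
where $c$ and $C$ do not depend on $k$. For small $\rho$, each $\mathcal S_k$ is thus a Lipschitz graph over a subset of the $\chi_+$-space. That space has dimension at most $2N-q$, and hence so does $\mathcal S=\bigcup_k\mathcal S_k$.

\textit{Step 5: covering.} For each integer $B$, the neighborhoods $\{\|\chi\|<\rho\}$ just constructed cover all the points $(\bar z,0)$ of index at least $q$. Select a countable subcover. By Lemma \ref{lem:conv}, a solution converging to such a point has its vector of flows bounded by some integer $B$. It therefore satisfies \eqref{eq:stay} in one of the selected neighborhoods, from some integer time $t_0\ge1/\rho$ onward. The flow map from time $0$ to time $t_0$ is a $C^1$ diffeomorphism onto its image, so it preserves dimension. A countable union proves item 1).

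\textit{Proof of item 2):} This is a form of the classical topological obstruction to global stabilization \cite{BB}. The basin of $(z^*,0)$ is open, by uniform stability and continuous dependence. Since $\mathcal K_+$ is open, the state space contains the sphere $\{\|z^1\|=c\}\times\{(z^2,\dot z)\}$ for all $(c,z^2,\dot z)$ in a nonempty open set $O\subset\R^{2N-m+1}$.

If one of these spheres lay in the basin, it would converge uniformly to $(z^*,0)$ by compactness. Then $z^1(t)/\|z^1(t)\|$ would deform the identity of the unit sphere into a non-surjective map, which is impossible. So the complement of the basin meets each of these spheres. Its image under the Lipschitz map $(z,\dot z)\mapsto(\|z^1\|,z^2,\dot z)$ contains $O$, which proves the bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:chain}}\label{app:chain}
\begin{proof}
Fix $i\ge2$. Let $\dot R_i=\Omega_i^*R_i$ with $R_i(0)=I$, and put $z=R_i^\top e_i$ and $z^*=e_i^*(0)$. Then $\dot z=R_i^\top\tilde\nu_i$ and
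\begin{equation}\label{eq:frame}
\ddot z=R_i^\top(u_i-u_{i-1}-\Gamma_i^*e_i)-2R_i^\top\Omega_i^*R_i\dot z .
\end{equation}
With \eqref{eq:chain}, this is \eqref{eq:sys} with $N=m$, $w=0$, the single clearance $\|z\|-r$, and
\begin{gather*}
U=\frac{k_p}{2}\int_0^{\|z-z^*\|^2}h_p,\qquad f(v)=k_vh_v(\|v\|)v,\\
J=2R_i^\top\Omega_i^*R_i .
\end{gather*}
Conditions C1)--C3) hold. Lemma \ref{lem:conv} gives safety and bounded flows, and the inputs are then bounded by induction on $i$.

The only stationary point in $\mathcal K_+$ is $z^*$, where $\nabla^2U=k_ph_p(0)I$. On the boundary, \eqref{eq:kkt} reads $k_ph_p\cdot(z-z^*)=\lambda z/r$. As $\lambda\ge0$ and $c_i>r$, it forces $z=-rz^*/c_i$ and $\lambda=k_ph_p\cdot(r+c_i)$, with $h_p$ evaluated at $(r+c_i)^2$. For $\xi\perp z$, the form \eqref{eq:hess} is
\[
(k_ph_p-\lambda/r)\|\xi\|^2=-\frac{k_ph_pc_i}{r}\|\xi\|^2 .
\]
The index is thus $m-1$. By Lemma \ref{lem:dim}, the exceptional set of edge $i$ is relatively closed and has codimension exactly $m-1$. Outside it, convergence is exponential by Lemma \ref{lem:conv}.

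The edges evolve independently. The exceptional set of the formation is therefore the finite union of the products of these sets with the safe state spaces of the other edges, and it has the same codimension.
\end{proof}

\subsection{Proof of Lemma \ref{lem:land}}\label{app:land}
\begin{proof}
Dividing $U$ by $k_p$, we may take $k_p=1$. Let $(x,s)$ be stationary, with set of active pairs $\mathcal A$. Put
\[
\mu=\E^{-s_1},\qquad P=\sum_{\mathcal A}\lambda_{ij}r_{ij}\ge0 .
\]
Orient the edges arbitrarily. Let $y$ and $\varepsilon$ be the stacked vectors of $y_{ij}=\mu_{ij}x_{ij}$ and $\varepsilon_{ij}=y_{ij}-x_{ij}^*$ over $\mathcal E$. Condition \eqref{eq:kkt} says that, for all $\xi_i\in\R^m$ with $\xi_1=0$ and all $\theta\in\R^n$,
\begin{align}
\sum_{\mathcal E}\mu_{ij}\varepsilon_{ij}^\top\xi_{ij}&=\sum_{\mathcal A}\frac{\lambda_{ij}}{r_{ij}}x_{ij}^\top\xi_{ij},\label{eq:X}\\
\sum_{\mathcal E}\frac{\theta_i+\theta_j}{2}\varepsilon_{ij}^\top y_{ij}&=k_s\sum_{\mathcal E}s_{ij}\theta_{ij}+k_r(1-\mu)\theta_1 .\label{eq:S}
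\end{align}

\textit{Step 1: the contact forces are small.} Taking $\xi=x$ and $\theta_i\equiv1$ gives
\begin{equation}\label{eq:vir}
P=\varepsilon^\top y=k_r(1-\mu).
\end{equation}
Hence $\mu\le1$ and $P\le k_r\le S^2/2$. Since $\|y-\varepsilon\|=S$,
\begin{equation}\label{eq:ye}
\|y\|^2+\|\varepsilon\|^2=S^2+2P\le2S^2 .
\end{equation}

\textit{Step 2: the scales nearly agree.} Take $\theta_i=s_i-s_1$ in \eqref{eq:S}, and let $\Theta=\max_i|\theta_i|$. By \eqref{eq:path}, $k_s\Theta^2/n\le\Theta\|\varepsilon\|\|y\|$. With \eqref{eq:gains} and \eqref{eq:ye}, this gives
\[
\Theta\le\tfrac18,\qquad\Theta S\le\tfrac{\sqrt2}{8}\|\varepsilon\| .
\]
The ratios $\kappa_{ij}=\mu_{ij}/\mu$ thus lie in $[\E^{-1/8},\E^{1/8}]$ and satisfy $|\kappa_{ij}-1|\le\E^{1/8}\Theta$.

Put $\zeta_i=\mu x_i-x_i^*$, and let $\hat\zeta$ be the stacked vector of the $\kappa_{ij}\zeta_{ij}$ over $\mathcal E$. The components of $\varepsilon-\hat\zeta$ are $(\kappa_{ij}-1)x_{ij}^*$, so
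\[
\|\varepsilon-\hat\zeta\|\le\E^{1/8}\Theta S\le\tfrac14\|\varepsilon\| .
\]
It follows that $\|\varepsilon-\hat\zeta\|\le\frac13\|\hat\zeta\|$. With $\zeta_{\max}=\max_{k,l\in\mathcal V}\|\zeta_{kl}\|$, we obtain
\[
\varepsilon^\top\hat\zeta\ge\tfrac23\|\hat\zeta\|^2\ge\tfrac12\sum_{\mathcal E}\|\zeta_{ij}\|^2\ge\frac{\zeta_{\max}^2}{2n}.
\]
For $\xi=\zeta$, the left side of \eqref{eq:X} is $\mu\,\varepsilon^\top\hat\zeta$ and the right side is at most $\zeta_{\max}P/r$. Hence
\begin{equation}\label{eq:zeta}
\mu\,\zeta_{\max}\le2nP/r .
\end{equation}

\textit{Step 3: undesired points have a large scale.} If $P=0$, then $\mu=1$ by \eqref{eq:vir} and $\zeta=0$ by \eqref{eq:zeta}. Step 2 then gives $\varepsilon=0$ and $\Theta=0$, so $(x,s)=(x^*,0)$.

Otherwise $\mu<1$ and some pair $\{i,j\}$ is active. For that pair,
\[
\|\zeta_{ij}\|\ge\|x_{ij}^*\|-\mu r_{ij}\ge(1-\mu)r .
\]
Insert this and \eqref{eq:vir} into \eqref{eq:zeta}, and cancel $1-\mu$. The result is
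\begin{equation}\label{eq:mu}
\mu\le\frac{2nk_r}{r^2}\le\frac12,\qquad\text{and so}\qquad P\ge\frac{k_r}{2}.
\end{equation}

\textit{Step 4: rotating the clusters.} The symmetric matrix $\sum_{\mathcal A}\lambda_{ij}x_{ij}x_{ij}^\top/r_{ij}$ has trace $P$. So there is a unit vector $a$ with
\[
\sum_{\mathcal A}\frac{\lambda_{ij}}{r_{ij}}(a^\top x_{ij})^2\ge\frac Pm .
\]
For $b\perp a$, the skew-symmetric matrix $\Lambda=ba^\top-ab^\top$ satisfies
\[
\|b\|^2(a^\top v)^2\le\|\Lambda v\|^2\le\|b\|^2\|v\|^2,\qquad v\in\R^m .
\]
Choose a root in each connected component of the graph $(\mathcal V,\mathcal A)$, taking the leader as the root of its own component. Let $o(i)$ be the root of the component containing $i$. Consider the variation $\xi_i=\Lambda(x_i-x_{o(i)})$, with $s$ held fixed.

It has $\xi_1=0$. On active pairs, $\xi_{ij}=\Lambda x_{ij}\perp x_{ij}$, so the variation is orthogonal to all the active gradients. For arbitrary $i,j$, the vector $\xi_{ij}$ is $\Lambda$ applied to a sum of fewer than $n$ active displacements, whether or not $i$ and $j$ share a component. Thus $\|\xi_{ij}\|\le2nr\|b\|$. By \eqref{eq:mu}, the form \eqref{eq:hess} on this variation is
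\begin{align*}
&\sum_{\mathcal E}\mu_{ij}^2\|\xi_{ij}\|^2-\sum_{\mathcal A}\frac{\lambda_{ij}}{r_{ij}}\|\Lambda x_{ij}\|^2\\
&\qquad\le\Big(4\E^{1/4}\mu^2n^2r^2|\mathcal E|-\frac Pm\Big)\|b\|^2\\
&\qquad\le k_r\Big(\frac{21\,n^4|\mathcal E|\,k_r}{r^2}-\frac1{2m}\Big)\|b\|^2 .
\end{align*}
By \eqref{eq:gains}, this is negative for $b\ne0$. The linear map $b\mapsto\xi$ is therefore injective on $a^\perp$, and the index is at least $m-1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
One has $R^\top\tilde\nu_{ij}=\dot x_{ij}$ and, as in \eqref{eq:frame},
\[
\ddot x_i=R^\top(u_i-u_1^*-\Gamma^*e_{i1})-2R^\top\Omega^*R\,\dot x_i .
\]
Thus $z=(x,s)$ satisfies \eqref{eq:sys} with the potential \eqref{eq:U}, the clearances of all pairs, $w=0$, and $f(\dot z)=k_v(L\dot x,\dot s)$. The matrix $J$ acts as $2R^\top\Omega^*R$ on each $\dot x_i$ and as zero on $\dot s$.

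Condition C1) follows from the regularity of the radii, and C3) from $L>0$ and the bounds on $\Omega^*,\dot\Omega^*$. For C2), $U$ is analytic and nonnegative. A bound on $U$ bounds first $s_1$, then $s$, and then $x$, by \eqref{eq:path}. Items 1) and 2) now follow from Lemma \ref{lem:conv} and \eqref{eq:u}.

The point $z^*=(x^*,0)$ lies in $\mathcal K_+$ and minimizes $U$. The second variation of $U$ there, in the direction $(\xi,\theta)$, is
\[
\sum_{\mathcal E}\Big(k_p\big\|\xi_{ij}-\tfrac{\theta_i+\theta_j}{2}x_{ij}^*\big\|^2+k_s\theta_{ij}^2\Big)+k_r\theta_1^2,
\]
which is positive definite. So Lemma \ref{lem:conv}-3) applies. Since $p_i-p_i^*=R(x_i-x_i^*)$ and $\Omega^*$ is bounded, its conclusions carry over to the tracking errors.

By Lemmas \ref{lem:land} and \ref{lem:dim}-1), the initial states with any other limit form a set of codimension at least $m-1$. Finally, apply Lemma \ref{lem:dim}-2) with $z^1=x_2$, the sphere $\|x_2\|=3r$, and the other followers placed far from the origin and from each other. It shows that this set is relatively closed and has codimension at most $m-1$.
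\end{proof}

\subsection{Proof of Proposition \ref{prop:dist}}\label{app:dist}
\begin{proof}
\textit{Proof of item 1):} We use induction along the chain. Edge 2 is covered by Theorem \ref{thm:chain}. Fix initial states of edges $2,\dots,i$ for which the claim holds. Then $d_i$ is bounded away from zero, and
\[
u_i-u_i^*=\Gamma_i^*\tilde e_i-k_ph_p\tilde e_i-k_vh_v\tilde\nu_i-k_og_i\phi_i
\]
decays exponentially and has a bounded continuous derivative. By \eqref{eq:frame}, edge $i+1$ obeys the system of Appendix \ref{app:chain} with the forcing $w=R_{i+1}^\top(u_i^*-u_i)$. This forcing satisfies C3) and does not depend on the state of edge $i+1$. Lemmas \ref{lem:conv} and \ref{lem:dim}-1) give the claim for almost every initial state of that edge. The set of initial states with a global safe solution converging exponentially is Borel, so Fubini's theorem completes the induction.

\textit{Proof of item 2):} By \eqref{eq:obs}, the errors $\tilde q_i=\hat q_i-e_{i1}$ satisfy $\ddot{\tilde q}=-L(\tilde q+\dot{\tilde q})$. This system is autonomous and exponentially stable. For a fixed initial error, the closed loop is that of Appendix \ref{app:main} with the forcing $R^\top\Gamma^*\tilde q_i(t)$ added to $\ddot x_i$. Condition C3) holds, and Lemmas \ref{lem:conv}, \ref{lem:dim}-1) and \ref{lem:land} give the claim.
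\end{proof}

\subsection{Proof of Proposition \ref{prop:ex}}\label{app:ex}
\begin{proof}
For radii close to $1$, let $\bar x$ be a tetrahedron with edge lengths $r_{ij}$ that is close to the one in Section IV. Keep $\lambda_{14}=\frac54$, give the other five multipliers a small positive value, and define
\[
x^*=\bar x-L^{-1}\sum_{i<j}\lambda_{ij}\nabla d_{ij}(\bar x).
\]
Then \eqref{eq:kkt} holds at $\bar x$. By continuity, $x^*$ is still safe and the perturbed form \eqref{eq:exform} is still positive definite.

If all active multipliers are positive and \eqref{eq:hess} is positive definite on the subspace orthogonal to the active gradients, then the stationary point is a strict local minimum of $U$ on $\mathcal K$ \cite[Thm.~12.6]{NW}. Hence there is a small closed ball $\mathcal B$ around $\bar x$, not containing $x^*$, such that
\[
U_{\mathcal B}:=\min_{\partial\mathcal B\cap\mathcal K}U>U(\bar x).
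\]
The safe states with $x$ in the interior of $\mathcal B$ and energy below $U_{\mathcal B}$ form an open set. It is nonempty, because it contains a slight dilation of $\bar x$ at rest. By \eqref{eq:E} with $w=0$, these solutions never leave $\mathcal B$. Changing $k_p$ only multiplies $U$ by a constant, so the argument applies to all positive gains.
\end{proof}

\end{document}
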